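# Which pair noise can a clustering produce? Exact noise rates and a sharper learning bound for Pseudo-Labeling Re-Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-labels for Unsupervised Domain Adaptive (UDA) Re-Identification (re-ID) come from clustering. The learning bound of Dubourvieux et al. models them as pair labels flipped at class-conditional rates: $\rho_{-1}$ for false merges and $\rho_{+1}$ for false splits. We determine when the two descriptions are compatible, and obtain three results. (i) With $K$ identities and arbitrarily many images of each, a random clustering can produce this noise if and only if
$$\rho_{+1}\ge\min\big\{(K-1)\rho_{-1},\ 2\sqrt{\rho_{-1}}\,(1-\sqrt{\rho_{-1}})\big\}.$$
In particular, for $K\ge3$, a symmetric noise rate is either $0$ or at least $4/9$. (ii) In the open-set regime, we classify all exchangeable clusterings with such noise. Every false merge occurs in a junk cluster that images join independently of their content. (iii) Filtering clusters by size then removes all but $O(1)$ false merges among the training pairs. This improves the noise factor of the learning bound from $(1-\rho_{+1}-\rho_{-1})^{-1}$ to its square root. The new exponent is optimal and cannot be reached from the pair labels alone.

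## 1. Introduction

Pseudo-Labeling methods for UDA re-ID cluster the unlabeled target images and train on the clusters as if they were identities [1, 2]. To analyze them, Dubourvieux et al. [1] view re-ID as binary classification of image pairs. They apply the class-conditional noise model of Natarajan et al. [3] to the pair labels, allowing any rates with $\rho_{-1}+\rho_{+1}<1$. This leads to a bound on the target risk and to a list of good practices.

However, a clustering cannot flip pair labels freely: if it merges $u$ with $v$ and $v$ with $w$, it also merges $u$ with $w$. For which rates does a clustering with class-conditional pair noise exist? What does it look like? Can a learner profit from knowing that the noise came from a clustering? To our knowledge, these questions have not been studied. We answer them with three contributions:

1. The exact set of attainable rates, for every number of identities (Theorem 1 and Corollary 1). For many identities, about two thirds of the triangle $\rho_{-1}+\rho_{+1}<1$ is excluded.
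2. A complete description of the exchangeable class-conditional clusterings in the open-set regime (Theorem 2).
3. A Source-guided learning bound with the optimal noise exponent, obtained by a filter that needs no ground truth (Theorem 3 and Proposition 1).

Sec. 2 reviews earlier work and Sec. 3 sets up the model. The attainable rates are established in Sec. 4, and the classification and learning bound in Sec. 5. Sec. 6 discusses their consequences and limits. The paper is theoretical and reports no experiments.

## 2. Related Work

### 2.1. Learning with noisy pair labels.

The bound of [1] combines the Source-guided analysis of Ben-David et al. [4] with the corrected loss of [3]. Dan et al. [5] study two classes under two separate noise models, one corrupting pair labels and the other individual labels. The closest work is Class2Simi by Wu et al. [6], which computes the two *average* pair noise rates induced by a given class transition matrix. We study the inverse problem, with the rates prescribed for *every* pair and no restriction on the number of clusters.

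For binary labels, a sample size quadratic in the inverse noise margin is necessary in general [7]. One-sided noise, as in positive-unlabeled learning, is known to need only a linear dependence [8]. The new point behind Theorem 3 is that two-sided noise from an open-set clustering can always be made almost one-sided, with no loss of margin. Discarding oversized groups is a familiar heuristic in entity resolution, where it is called block purging [9].

### 2.2. Theoretical works on partitions and equidistant families.

Locality-sensitive hashing asks which collision probabilities a random partition can have [10]. That question concerns only marginals, which impose no restriction here (Sec. 3.2). Our problem leads instead to factorizations $G=PP^\top$ with $P$ stochastic, which Arora et al. [11] use as a clustering method.

Deza [12] proved that at least $k^2-k+2$ sets of size $k$ with pairwise intersections of equal size form a sunflower. Theorem 1 is in the same spirit, but concerns arbitrary probability vectors and uses a different argument. Theorem 2 is a relative of Kingman's paintbox representation [13], and its proof starts with Aldous's device of attaching random marks to clusters [14].

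## 3. Notations and concepts for clusterings with class-conditional noise

### 3.1. Definitions and notations for UDA re-ID.

We follow [1], with labels in $\{0,1\}$. A point of the standard Borel space $\mathcal X$ describes a pair of images, and label $1$ means "same identity". The source and target domains are $(\mathcal D_S,f_S)$ and $(\mathcal D_T,f_T)$. The class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ has VC-dimension $d\ge1$ and satisfies the usual measurability conditions. The target risk is $\epsilon_T(h)=M\Pr_{\mathcal D_T}[h\ne f_T]$, where $M>0$. Its minimizer in $\mathcal H$ is $h_T^*$, and $\epsilon_S$ is defined likewise.

Fix $\rho_{-1},\rho_{+1}\ge0$ with sum less than $1$, and write
$$a=1-\rho_{+1},\qquad b=\rho_{-1},\qquad \gamma=a-b>0 .$$

For $\alpha\in[0,1]$, put $\epsilon_\alpha=\alpha\epsilon_T+(1-\alpha)\epsilon_S$. Lemma 2 of [1], adapted from [4], states that for all $h\in\mathcal H$,
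$$|\epsilon_\alpha(h)-\epsilon_T(h)|\le\mathcal{DD}:=(1-\alpha)\Big(\tfrac M2 d_{\mathcal H\Delta\mathcal H}(\mathcal D_S,\mathcal D_T)+\lambda\Big).\tag{1}$$
Here $\lambda=\min_{\mathcal H}(\epsilon_S+\epsilon_T)$ and $d_{\mathcal H\Delta\mathcal H}=2\sup_{h,h'\in\mathcal H}|\Pr_{\mathcal D_S}[h\ne h']-\Pr_{\mathcal D_T}[h\neq h']|$.

With $\beta m$ pseudo-labeled target pairs and $(1-\beta)m$ source pairs, $0<\beta<1$, the learner of [1] satisfies, with probability $1-\delta$,
$$\epsilon_T(\hat h)\le\epsilon_T(h_T^*)+4M\sqrt{\frac{4\alpha^2}{\beta\gamma^2}+\frac{(1-\alpha)^2}{1-\beta}}\sqrt{\frac{2d\log(2m+2)+2\log(8/\delta)}m}+2\,\mathcal{DD}.\tag{2}$$

### 3.2. Modeling Pseudo-Labeling with a random clustering.

Consider a countable set of images, divided into identities. A *clustering* is any partition of this set, with outliers counted as singletons. Let $A_{uv}$ indicate that $u$ and $v$ share a cluster, and $Y_{uv}$ that they share an identity.

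**Definition.** A random clustering is *class-conditional* if:

- **(C1)** $\Pr[A_{uv}=1]=b+\gamma Y_{uv}$ for all $u\ne v$;
- **(C2)** $A_{uv}$ and $A_{u'v'}$ are independent whenever $u,v,u',v'$ are distinct.

Condition (C1) is the noise model of [1], applied to every pair of images. Condition (C2) is a weak form of the independence between training pairs used to prove (2).

Without (C2), all rates are trivially attainable. One outputs a single cluster with probability $b$, the true identities with probability $\gamma$, and singletons otherwise.

On the other hand, independence cannot be extended to overlapping pairs unless $b=0$. Indeed, if $u,u'$ share an identity and $v$ has another, then $A_{uu'}A_{uv}=A_{uv}A_{u'v}$ would give $ab=b^2$.

### 3.3. Measuring how a clustering treats each identity.

Take a fixed clustering of a finite dataset with $K\ge2$ identities. Let $P_{ic}$ be the fraction of the images of identity $i$ that lie in cluster $c$. The rows of $P$ sum to $1$, and no column is zero.

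Put $G=PP^\top$. Then $G_{ij}$ is the probability that images drawn independently and uniformly from identities $i$ and $j$ share a cluster. The noise model predicts the matrix $G^*$ with diagonal entries $a$ and off-diagonal entries $b$.

**Definition.** The *weight* of cluster $c$ is $w_c=\sum_iP_{ic}$. The *load* of identity $i$ is
$$\ell_i=\sum_jG_{ij}=\sum_cP_{ic}w_c .$$

We write $L=\max_i\ell_i$ for the largest load and $\bar\ell=\frac1K\sum_i\ell_i=\frac1K\sum_cw_c^2$ for the mean load. The predicted load is $\ell^*=a+(K-1)b=\gamma+Kb$.

## 4. Establishing the attainable noise rates

The argument has three steps:

- When false splits are rare, each identity has a dominant cluster (Lemma 1).
- The mean load can then exceed an explicit threshold only if the loads are unequal (Lemma 2).
- Class-conditional noise makes the loads asymptotically equal, and two constructions reach the threshold (Theorem 1).

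### 4.1. Preliminary lemmas on a fixed clustering.

Let $\phi(x)=x^2+(1-x)^2$. Fix $t\in(\frac12,1)$, put $s=1-t$, and assume
$$G_{ii}\ge\phi(t)\ \text{ for all } i,\qquad G_{ij}<t^2\ \text{ for all } i\ne j.\tag{3}$$

**Lemma 1 (L1).** Under (3), the clusters can be numbered so that $t_i:=P_{ii}\ge t$ for $i=1,\dots,K$. All other entries of $P$ are at most $s$.

*Proof.* Let $x$ be the largest entry of row $i$. Then $x\ge G_{ii}>\frac12$ and $\phi(x)\ge G_{ii}\ge\phi(t)$. Since $\phi$ increases on $[\frac12,1]$, we get $x\ge t$. Two rows cannot have such an entry in the same column, because $G_{ij}<t^2$. ∎

**Lemma 2 (L2).** Assume (3) and let $\Lambda=\max\{1,\ t^2+Ks^2\}$. Then
$$\bar\ell\le\Lambda+2s\,(L-\Lambda).\tag{4}$$
If all loads equal $\Lambda$, then $P$ is either a doubly stochastic $K\times K$ matrix or, up to column order, the sunflower $(tI_K\mid s\mathbf 1)$.

*Proof.* Let $B$ be the right side of (4). It lies between $L$ and $\Lambda$, since $0<2s<1$. If $L<\Lambda$, then $\bar\ell\le L\le B$. So assume $L\ge\Lambda$, and define
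$$W=\frac{B-t^2}{s},\qquad\kappa=W-t-L .$$
Since $B\ge\Lambda$, we have $W\ge Ks$. Moreover, $B-1=(\Lambda-1)+2s(L-\Lambda)\ge2s(L-1)$ and $W-t=1+(B-1)/s$. Therefore
$$\kappa\ge L-1\ge0.\tag{5}$$

*Step 1: an identity.* Number the clusters as in Lemma 1, and let $\chi_c=\mathbb 1_{c\le K}$. Put
$$x_c=w_c-t\chi_c\ge0,\qquad\sigma_c=W-w_c-t\chi_c .$$
Since $\sum_cx_c=Ks$,
$$\sum_cx_c\sigma_c=WKs-\sum_cw_c^2+Kt^2=K(B-\bar\ell).\tag{6}$$
We must show that this sum is nonnegative. For $c>K$, Lemma 1 gives $w_c\le Ks\le W$, so $\sigma_c\ge0$. Thus only the dominant clusters can contribute negative terms.

*Step 2: charging each negative term to its own row.* Let $i\le K$ satisfy $z:=-\sigma_i>0$. We claim that
$$x_iz<\sum_{c\ne i}P_{ic}\sigma_c.\tag{7}$$
Put $g=\sum_{c>K}P_{ic}$. We have $\sum_cP_{ic}\sigma_c=W-\ell_i-t(1-g)\ge\kappa+tg$, and hence
$$\sum_{c\ne i}P_{ic}\sigma_c\ge\kappa+tg+t_iz.\tag{8}$$
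For $c\ne i$ we have $w_c\ge P_{ic}+t\chi_c$. This gives
$$L\ge\ell_i\ge t_iw_i+(G_{ii}-t_i^2)+t(1-t_i-g).$$
As $G_{ii}>\frac12$, it follows that
$$t_i(w_i-t_i)<L-\tfrac12-t(1-t_i-g).\tag{9}$$

We use (9) twice. First, $x_i=w_i-t$. Together with $t>\frac12$ and (5), this yields
$$t_i(x_i-t_i)<L-\tfrac12-t+tg<\kappa+tg.\tag{10}$$
Second, $z=w_i-L-\kappa\le w_i-(2L-1)$ by (5), and $1-t_i-g\ge0$. This yields
$$t_i(z-t_i)<L-\tfrac12-t_i(2L-1)\le0 .$$
Hence $0<z/t_i<1$. Multiplying (10) by $z/t_i$ and using $\kappa+tg\ge0$, we obtain $(x_i-t_i)z<\kappa+tg$. With (8), this proves (7).

*Step 3: summation.* Write $\sigma_c^+=\max\{\sigma_c,0\}$. Every column satisfies $\sum_{i\ne c}P_{ic}\le x_c$. Summing (7) therefore gives
$$\sum_{i:\,\sigma_i<0}x_i|\sigma_i|\le\sum_c\sigma_c^+\sum_{i\ne c}P_{ic}\le\sum_cx_c\sigma_c^+ ,$$
with strict inequality if some $\sigma_i$ is negative. By (6), this proves (4).

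*Step 4: equality.* Suppose all loads equal $\Lambda$. Then (6) vanishes, so no $\sigma_c$ is negative and $x_c\sigma_c=0$ for all $c$.

If a column $c>K$ exists, then $w_c=W\ge Ks$, so all its entries equal $s$. This exhausts every row, and $P=(tI_K\mid s\mathbf 1)$.

Otherwise $P$ is square and strictly diagonally dominant, hence invertible. From $Pw=\Lambda\mathbf 1=\Lambda P\mathbf 1$ we get $w=\Lambda\mathbf 1$. The weights sum to $K$, so each equals $1$. ∎

### 4.2. The exact region of noise rates.

**Theorem 1.** Let $K\ge2$. Class-conditional clusterings of $K$ identities with $r$ images each exist for every $r$ if and only if
$$\rho_{+1}\ge\min\big\{(K-1)\rho_{-1},\ 2\sqrt{\rho_{-1}}\,(1-\sqrt{\rho_{-1}})\big\}.\tag{11}$$
If (11) fails, there is an explicit $\eta=\eta(K,a,b)>0$ such that every clustering of every finite dataset with $K$ identities satisfies
$$\max_{i,j}|G_{ij}-G^*_{ij}|\ge\eta,\tag{12}$$
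and no class-conditional clustering exists for $r>2K^2/\eta^2$.

*Proof.* The inequality $\rho_{+1}\ge(K-1)\rho_{-1}$ is equivalent to $\ell^*\le1$. The inequality $\rho_{+1}\ge2\sqrt b(1-\sqrt b)$ is equivalent to $a\le\phi(\sqrt b)$, and also to $\sqrt\gamma+\sqrt b\le1$.

*Sufficiency.* In both constructions the images are assigned independently, so (C2) holds.

Suppose $\sqrt\gamma+\sqrt b\le1$. An image of identity $i$ joins cluster $i$ with probability $\sqrt\gamma$. It joins one common extra cluster with probability $\sqrt b$, and is a singleton otherwise. Then (C1) holds.

Suppose $\ell^*\le1$. An image of identity $i$ joins cluster $i$ with probability $\sqrt\gamma$. With probability $\sqrt{\ell^*}-\sqrt\gamma$ it joins a uniformly chosen cluster among $1,\dots,K$, and it is a singleton otherwise. Put $y=(\sqrt{\ell^*}-\sqrt\gamma)/K$. Images of different identities are merged with probability
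$$2y\sqrt\gamma+Ky^2=(\ell^*-\gamma)/K=b,$$
and images of the same identity with probability $b+\gamma$.

*Necessity.* Suppose $\ell^*>1$ and $a>\phi(\sqrt b)$. Choose $t\in(\frac12,1)$ with $\phi(\sqrt b)<\phi(t)<a$. Then $s<\sqrt b<t$. Hence $\ell^*>\phi(t)+(K-1)s^2=t^2+Ks^2$, and so $\ell^*>\Lambda$. Define
$$\eta=\min\Big\{a-\phi(t),\ t^2-b,\ \frac{(1-2s)(\ell^*-\Lambda)}{2K}\Big\}>0 .$$
If (12) failed, then (3) would hold and every load would differ from $\ell^*$ by less than $K\eta$. Lemma 2 would give
$$\ell^*-K\eta<\Lambda+2s(\ell^*+K\eta-\Lambda).$$
Thus $(1-2s)(\ell^*-\Lambda)<2K\eta$, contrary to the definition of $\eta$. This proves (12).

Now take a class-conditional clustering with $r$ images per identity. Each $G_{ij}$ is an average of $r^2$ indicators $A_{uv}$. By (C1), $|\mathbb EG_{ij}-G^*_{ij}|\le1/r$, the error coming from the terms $u=v$. By (C2), each indicator is correlated with at most $4r$ of them, and each covariance is at most $\frac14$. Hence $\operatorname{Var}G_{ij}\le1/r$. Since (12) holds for every outcome,
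$$\eta^2\le\mathbb E\sum_{i,j}(G_{ij}-G^*_{ij})^2\le2K^2/r .\qquad∎$$

## 5. Establishing a sharper learning bound for open-set re-ID

In re-ID, identities are numerous and each has few images. We model this regime by training pairs that have no identity in common.

Let $X_1,X_2,\dots$ be i.i.d. with law $\mathcal D_T$. The descriptor $X_k$ belongs to a pair of images $(u_k,v_k)$, which share an identity exactly when $Y_k:=f_T(X_k)=1$. Images from different pairs have different identities.

We call a random clustering of all these images *open-set class-conditional* if it has two properties:

- It satisfies (C1) and (C2) conditionally on $(X_k)_{k\ge1}$.
- It is exchangeable: its joint law with $(X_k)_{k\ge1}$ is invariant under finite permutations of the index $k$.

### 5.1. The structure of open-set clusterings.

**Definition.** Let $(q_0,q_1,\dots)$ be a probability vector with $\sum_{c\ge1}q_c^2=b$ and $q_0^2\ge\gamma$. It may be random, but is independent of $(X_k)$. The associated *junk clustering* is generated as follows:

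1. Every image independently draws a label with law $(q_c)_{c\ge0}$.
2. Images with the same label $c\ge1$ form a *junk cluster*.
3. If $Y_k=1$ and both $u_k$ and $v_k$ have label $0$, an independent coin makes $\{u_k,v_k\}$ a *private cluster* with probability $\gamma/q_0^2$.
4. All remaining images are singletons.

**Theorem 2.** Assume $\Pr[Y_1=1]>0$. The open-set class-conditional clusterings are exactly the junk clusterings, in joint law with $(X_k)$.

*Proof.* Given its probability vector, a junk clustering satisfies (C1) and (C2). The joint law of two disjoint pair labels does not depend on that vector, so both conditions survive averaging over it. Exchangeability is clear.

Conversely, take an open-set class-conditional clustering. Give each cluster an independent uniform mark in $[0,1]$, and let $U_k,V_k$ be the marks of $u_k,v_k$. Almost surely, two images have equal marks exactly when they share a cluster.

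The sequence $(X_k,U_k,V_k)$ is exchangeable. By de Finetti's theorem [14], it is i.i.d. conditionally on a random probability measure $\nu$, which is its common law. By the law of large numbers, the first marginal of $\nu$ is almost surely $\mathcal D_T$. Hence $(X_k)$ is independent of $\nu$.

Fix a Borel set $E\subseteq\mathcal X$ and put $p=\mathcal D_T(E)$. For marks $c,c'$, define
$$\mu^1_E(c)=\nu(X\in E,U=c),\qquad\mu^2_E(c)=\nu(X\in E,V=c),$$
$$\mu_E(c,c')=\nu(X\in E,U=c,V=c'),\qquad q=\mu^1_{\mathcal X}.$$
These functions have countable support, and we use their $\ell^2$ norms and inner products.

*One image.* By (C1),
$$\mathbb E\|\mu^1_E\|^2=\mathbb E[\mathbb 1_E(X_1)\mathbb 1_E(X_2)A_{u_1u_2}]=p^2b,\qquad\mathbb E\langle\mu_E^1,q\rangle=pb,\qquad\mathbb E\|q\|^2=b .$$
Thus $\mathbb E\|\mu_E^1-pq\|^2=0$. The same computation applies to $\mu^2_E$, so $\mu_E^1=\mu_E^2=pq$ almost surely.

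*Two images.* By (C1) and (C2),
$$\begin{aligned}\mathbb E\|\mu_E\|^2&=\mathbb E[\mathbb 1_E(X_1)\mathbb 1_E(X_2)A_{u_1u_2}A_{v_1v_2}]=p^2b^2,\\ \mathbb E\langle\mu_E,q\otimes q\rangle&=\mathbb E[\mathbb 1_E(X_1)A_{u_1u_2}A_{v_1u_3}]=pb^2,\\ \mathbb E\|q\|^4&=\mathbb E[A_{u_1u_2}A_{u_3u_4}]=b^2 .\end{aligned}$$
Thus $\mu_E=p\,q\otimes q$ almost surely. Also, $\|q\|^2$ has variance zero, so it equals $b$.

*The pair label.* The variable $\nu(X\in E,U=V)$ has mean $\int_E(b+\gamma f_T)\,d\mathcal D_T$. Its second moment is $\mathbb E[\mathbb 1_E(X_1)\mathbb 1_E(X_2)A_{u_1v_1}A_{u_2v_2}]$, which by (C2) is the square of its mean. So it is almost surely constant.

Almost surely, these identities hold for all $E$ in a countable generating algebra, and hence for all Borel $E$. Number the support points of $q$ as $1,2,\dots$, with masses $q_1,q_2,\dots$. Give label $0$ to every other mark, and put $q_0=1-\sum_{c\ge1}q_c$.

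The identities for $\mu_E^1,\mu_E^2,\mu_E$ show that, under $\nu$, the two labels are independent of each other and of $X$, each with law $(q_c)_{c\ge0}$. The cases involving label $0$ follow by subtraction.

Given $X$, the event $U=V$ has $\nu$-probability $b+\gamma f_T(X)$, of which nonzero labels account for $b$. So "$U=V$ with label $0$" has conditional probability $\gamma f_T(X)$. It is contained in "both labels are $0$", which has conditional probability $q_0^2$. This gives $\gamma\le q_0^2$ and the coin of step 3.

Finally, a mark with label $0$ is an atom of neither mark distribution. Almost surely it occurs in no other pair, which gives step 4. ∎

**Corollary 1.** Consider infinitely many identities, each with at least two images. A class-conditional clustering, exchangeable or not, exists if and only if $\rho_{+1}\ge2\sqrt{\rho_{-1}}(1-\sqrt{\rho_{-1}})$.

*Proof.* The first construction in Theorem 1 proves sufficiency.

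For necessity, keep two images $u_k,v_k$ of each identity and permute the first $n$ identities uniformly at random. The space of partitions is compact in the product topology, so a subsequence of the resulting laws converges as $n\to\infty$. The limit is exchangeable. Conditions (C1) and (C2) prescribe the expectations of the continuous functions $A_{uv}$ and $A_{uv}A_{u'v'}$, so they survive both the averaging and the limit. Theorem 2, with $\mathcal X$ a single point, gives
$$\sqrt\gamma\le q_0=1-\sum_{c\ge1}q_c\le1-\sqrt b .\qquad∎$$

### 5.2. A preliminary lemma on Cluster-Size Filtering.

The learner observes the first $n=\beta m$ pairs and the clustering restricted to their $2n$ images. It is not told which clusters are junk.

**Definition.** The *filtered pseudo-label* $F_k$ is $1$ if $u_k$ and $v_k$ share a cluster containing no other observed image, and $0$ otherwise.

**Lemma 3 (L3).** In a junk clustering, let $T_k$ indicate that pair $k$ is a private cluster. The variables $(X_k,T_k)$ are i.i.d., with $\Pr[T_k=1\mid X_k]=\gamma Y_k$. Moreover, $T_k\le F_k$, and $R=\sum_{k\le n}(F_k-T_k)$ satisfies
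$$\Pr[R\ge j]\le 1/j!\qquad\text{for every integer } j\ge1 .$$

*Proof.* Given $(q_c)$, the variables $(X_k,T_k)$ are i.i.d. with the stated law, which does not depend on $(q_c)$. Clearly $T_k\le F_k$.

Condition on $(q_c)$ and on the multiset of the $2n$ labels. The labels are then uniformly arranged among the images. The variable $R$ counts the nonzero labels that occur exactly twice, both times in the same pair. At most $n$ labels occur exactly twice. For $j\le n$, a union bound gives
$$\Pr[R\ge j]\le\binom nj\prod_{i=0}^{j-1}\frac1{2n-2i-1}=\frac1{j!}\prod_{i=0}^{j-1}\frac{n-i}{2n-2i-1}\le\frac1{j!}.$$
For $j>n$ the probability is zero. ∎

In particular, at most $e-1$ falsely merged training pairs survive on average, whatever the sample size and the noise rates.

### 5.3. A new learning bound.

The loss can be written as $M\mathbb 1_{h\ne y}=M(h+(1-2h)y)$. Accordingly, define
$$\tilde\epsilon^F_T(h)=\frac Mn\sum_{k=1}^n\Big(h(X_k)+\big(1-2h(X_k)\big)\frac{F_k}\gamma\Big).$$
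Let $\hat\epsilon_S$ be the empirical risk on $(1-\beta)m$ i.i.d. source pairs. Let $\hat h_F$ minimize $\alpha\tilde\epsilon_T^F+(1-\alpha)\hat\epsilon_S$ over $\mathcal H$.

We recall the VC inequality [15, Sec. 3]. For $j$ i.i.d. points $Z_1,\dots,Z_j$, with probability at least $1-\delta$,
$$\sup_{h\in\mathcal H}\Big|\sum_{k\le j}h(Z_k)-j\,\mathbb Eh(Z_1)\Big|\le C\sqrt{j\,(d+\log(1/\delta))}.\tag{13}$$
Here and below, $C$ denotes an absolute constant that may change between occurrences.

**Theorem 3.** Let the pseudo-labels come from a junk clustering. By Theorem 2, this covers every open-set class-conditional clustering with $\Pr[Y_1=1]>0$. Let $\delta\in(0,1)$ and $d_\delta=d+\log(10/\delta)$, and assume $\gamma\beta m\ge d_\delta$. With probability at least $1-\delta$,
$$\epsilon_T(\hat h_F)\le\epsilon_T(h_T^*)+CM\sqrt{\frac{\alpha^2}{\beta\,(1-\rho_{+1}-\rho_{-1})}+\frac{(1-\alpha)^2}{1-\beta}}\ \sqrt{\frac{d_\delta}m}+2\,\mathcal{DD}.\tag{14}$$

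*Proof.* Put $\pi=\Pr[Y_1=1]$ and $J=\sum_kT_k$. Let $\psi(h)=\mathbb E[1-2h(X_1)\mid Y_1=1]$, with $\psi=0$ if $\pi=0$. Then $\epsilon_T(h)=M(\mathbb Eh+\pi\psi(h))$. Each of the following statements holds with probability at least $1-\delta/5$, uniformly in $h$.

1. By (13), $|\sum_kh(X_k)-n\mathbb Eh|\le C\sqrt{nd_\delta}$.
2. By Lemma 3, $J$ is binomial with parameters $n$ and $\gamma\pi$. Bernstein's inequality and $\gamma n\ge d_\delta$ give $|J-n\gamma\pi|\le C\sqrt{\gamma nd_\delta}$. In particular, $J\le C\gamma n$.
3. Given $(T_k)$, the points with $T_k=1$ are i.i.d. with law $\mathcal D_T(\cdot\mid f_T=1)$. By (13), $|\sum_kT_k(1-2h(X_k))-J\psi(h)|\le C\sqrt{Jd_\delta}$.
4. By Lemma 3 and $1/j!\le e^{2-j}$, we have $R\le Cd_\delta\le C\sqrt{\gamma nd_\delta}$.
5. The functions $\mathbb 1_{h\ne f_S}$ form a class of VC-dimension $d$. By (13), $|\hat\epsilon_S(h)-\epsilon_S(h)|\le CM\sqrt{d_\delta/((1-\beta)m)}$.

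Statements 2–4 give
$$\Big|\sum_kF_k(1-2h(X_k))-n\gamma\pi\psi(h)\Big|\le C\sqrt{\gamma nd_\delta}.$$
With statement 1, this yields $|\tilde\epsilon^F_T(h)-\epsilon_T(h)|\le CM\sqrt{d_\delta/(\gamma n)}$. With statement 5, the minimized objective is uniformly within
$$\Delta=CM\Big(\frac\alpha{\sqrt{\beta\gamma}}+\frac{1-\alpha}{\sqrt{1-\beta}}\Big)\sqrt{\frac{d_\delta}m}$$
of $\epsilon_\alpha$. Hence $\epsilon_\alpha(\hat h_F)\le\epsilon_\alpha(h_T^*)+2\Delta$. Applying (1) to both hypotheses and using $x+y\le\sqrt{2(x^2+y^2)}$ proves (14). ∎

### 5.4. Optimality of the noise exponent.

With $\alpha=1$, Theorem 3 needs $O(d/\gamma)$ target pairs for a fixed accuracy and confidence, whereas (2) needs at least of order $d/\gamma^2$. A standard testing argument shows that neither exponent can be improved with the information available to its learner.

**Proposition 1.** Assume $b>0$ and $\sqrt\gamma+\sqrt b\le1$. Let $\mathcal D_T$ be uniform on $d$ points shattered by $\mathcal H$, and use the junk clustering with $(q_0,q_1)=(1-\sqrt b,\sqrt b)$. Suppose a learner with $n$ target pairs and no source data has expected risk below $M/4$ for every $f_T\in\mathcal H$. Then $n>d/(2\gamma)$. If it observes only $(X_k,A_{u_kv_k})_{k\le n}$, then
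$$n>\frac{b(1-b)\,d}{2\gamma^2}.$$

*Proof.* Choose the labeling of the $d$ points uniformly at random. Suppose that changing any one label changes the law of the observations by at most $\frac12$ in total variation. Then the learner errs at each point with probability at least $\frac14$, so its average risk is at least $M/4$. It remains to bound this total variation.

Couple the two clusterings by using the same descriptors, image labels and coins. They differ only if some pair falls on the changed point, has two zero labels and has a successful coin. This has probability at most $n\gamma/d$, which proves the first claim.

In the second case the observations are i.i.d. With the changed label equal to $1$ under the first law, their Kullback–Leibler divergence is
$$\frac nd\,\mathrm{KL}\big(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b)\big)\le\frac{n\gamma^2}{d\,b(1-b)} .$$
If this is at most $\frac12$, Pinsker's inequality bounds the total variation by $\frac12$. ∎

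## 6. Interpretation of the results and derived good practices

### 6.1. The excluded noise rates.

The two terms in (11) cross at $\rho_{-1}=4/(K+1)^2$. Integrating their minimum shows that the excluded fraction of the triangle $\rho_{-1}+\rho_{+1}<1$ is
$$\frac23\Big(1-\frac8{(K+1)^3}\Big).$$
It includes arbitrarily small rates, as the table illustrates.

| Setting | Condition for a class-conditional clustering |
|---|---|
| $\rho_{-1}=\rho_{+1}=\rho$, $K=2$ | none |
| $\rho_{-1}=\rho_{+1}=\rho$, $K\ge3$ | $\rho=0$ or $\rho\ge4/9$ |
| $\rho_{-1}=1\%$, $K\ge19$ | $\rho_{+1}\ge18\%$ |
| $\rho_{-1}=0.1\%$, $K\ge63$ | $\rho_{+1}\ge6.12\ldots\%$ |

In our notation, the corrected loss of [1, 3] is $M\big(h+(1-2h)(A-b)/\gamma\big)$. At excluded rates, (12) provides, for every clustering, identities $i,j$ on whose pairs this loss has bias at least $M\eta/\gamma$ for a constant classifier. More data cannot remove this bias.

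### 6.2. Unequal treatment of identities.

Under (3), Lemma 2 reads $L-\Lambda\ge(\bar\ell-\Lambda)/(2s)$. Any excess of the mean load over $\Lambda$ is therefore amplified by at least $1/(2s)$ for some identity. Unequal error rates across individuals are well known empirically in biometrics [16]. In this regime, they follow from transitivity alone.

### 6.3. The deduced good practices.

- **Checking the rates:** test (11) before simulating or correcting clustering noise with two global rates. If it fails, the noise must depend on the identities or be correlated across disjoint pairs.
- **Cluster-Size Filtering:** discard merges made by clusters too large to be one identity. In the open-set model, this nearly eliminates false merges and leaves the margin $\gamma$ intact.
- **Keeping the clusters:** filter before reducing the clustering to pair labels. By Proposition 1, that reduction can cost a factor of order $\rho_{-1}(1-\rho_{-1})/\gamma$ in sample size.

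### 6.4. Scope.

The bound of [1] remains valid under its own hypotheses. Our restrictions arise from requiring the noise model on all pairs of images; on a fixed list of disjoint pairs, any labels extend to a clustering.

Theorems 2 and 3 assume exact class-conditional noise, exchangeability and identities that do not recur across pairs. They do not assert that a particular clustering algorithm behaves this way. The gain of (14) over (2) lies in the order of dependence on $\gamma$, so it matters when the noise is heavy.

## 7. Conclusion

We have determined exactly which class-conditional pair noise a clustering can produce. Two mechanisms, uniform confusion among identities and a common junk cluster, reach every attainable pair of rates. In the open-set regime, junk clusters are the only possible source of false merges, and removing them yields the optimal noise exponent in the Source-guided bound. Two questions remain open: the exact region when both the number of identities and the number of images are fixed, and the stability of Theorem 2 under approximately class-conditional noise.
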